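\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\RP}{{\mathbb{RP}}}
\newcommand{\T}{{\mathtt T}}
\newcommand{\Sq}{\mathrm{Sq}}
\newcommand{\cSq}{\overline{\mathrm{Sq}}{}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\low}{\operatorname{low}}

\title{The limits of Yuan's Lemma for matrix sets of given rank\\
and their consequences in optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the maximum of finitely many quadratic forms on $\R^n$ is
non-negative. By {\it [G. Haeser. An extension of Yuan's Lemma and its
applications in optimization. J. Optim. Theory Appl., 174:641--649, 2017]},
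some convex combination of their matrices is positive semidefinite if the
matrix set has rank (dimension of its span) at most $2$. We ask how many
non-negative eigenvalues can be guaranteed when the rank is at most $r$ and the
number of matrices is unrestricted. We show that the answer is $\max\{n-r,0\}$,
with an error of at most $4\sqrt{\min\{n,r\}}$. We construct sets of rank at
most $(1+1/p)n+4\sqrt n$ in which no convex combination has more than $p$
non-negative eigenvalues, and sets of rank at most $2n$ in which none has more
than one. The value $2n$ is optimal when $n=2^b+1\geq3$, and it is optimal up to
$O(\log n)$ for every $n$. For no fixed $p$ can the factor $1+1/p$ be replaced
by $1+o(1)$. The same bounds describe how much of a first-order critical cone a
single Lagrange multiplier can certify under the Mangasarian-Fromovitz
constraint qualification.

{\bf Keywords: }Quadratic forms, Yuan's Lemma, second-order optimality
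conditions, projective spaces.
\end{abstract}

\section{Introduction}

At a local minimizer with a non-empty and bounded set of Lagrange multipliers,
every critical direction has a multiplier for which the Lagrangian has
non-negative curvature along that direction. The multiplier may change with the
direction, whereas an algorithm normally computes only one. It is therefore
useful to know how many directions a single multiplier can serve.

Yuan's Lemma \cite{yuan} says that if the maximum of two quadratic forms is
non-negative, then so is one of their convex combinations. Baccari and Trad
\cite{bt} deduced that one multiplier serves a whole first-order cone of
critical directions when the multipliers form a segment. Haeser \cite{haeser}
observed that the relevant parameter is the rank of the set of Hessians, and he
proved both statements for any number of matrices of rank at most $2$ as a set.
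For rank $3$ they are false \cite{aru,ani}, although Song and Xia \cite{sx}
recover them under additional assumptions.

Something survives in higher rank. For three forms, Chen and Yuan \cite{cy} find
a convex combination with at most one negative eigenvalue. In general, let
$\pi(n,r)$ be the number of non-negative eigenvalues that can be guaranteed in
dimension $n$ and rank $r$. The index estimates of Agrachev \cite{agr} give
$\pi(n,r)\geq n-r$, up to an additive constant that will not matter here. See
\cite[Corollary 3]{al}, and see Arutyunov \cite{aru} for optimality conditions of
this type. These estimates say nothing once $r$ exceeds $n$, while the rank can
be as large as $n(n+1)/2$.

In this paper we study the whole range of ranks. In Section 2 we construct
examples which show that
\begin{align*}
\pi(n,r)&\leq\max\{n-r,0\}+4\sqrt{\min\{n,r\}}&&\text{for all $n$ and $r$,}\\
\pi(n,r)&\leq p&&\text{if } r\geq(1+1/p)n+4\sqrt n,\\
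\pi(n,r)&=1&&\text{if } r\geq2n.
\end{align*}
Thus, to first order, each unit of rank costs one eigenvalue until none is left.
In Section 3 we prove lower bounds in the range where the index estimates are
void. We show that $2n$ is the exact threshold in the last line when
$n=2^b+1\geq3$, and that the threshold is $2n-O(\log n)$ for every $n$. We also
show that for each $p$ there is $\varepsilon>0$ such that rank $(1+\varepsilon)n$
guarantees more than $p$ non-negative eigenvalues for infinitely many $n$. In
Section 4 we apply the results to second-order optimality conditions. Section 5
states what remains open.

{\bf Notation:} The rank of a set of matrices is the dimension of its linear
span. We write $\Lambda_m=\{t\in\R^m_+\mid\sum_it_i=1\}$ and $s_+=\max\{s,0\}$.
The eigenvalues of a symmetric matrix $A\in\R^{n\times n}$ are
$\lambda_1(A)\geq\dots\geq\lambda_n(A)$. The number of non-negative ones is
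$\nu(A)$, which is also the largest dimension of a subspace where $A$ is positive
semidefinite. A first-order cone is a subspace or a closed half-space of a
subspace, bounded by a hyperplane through the origin. Its dimension is that of
its span. The line through $x\neq0$ is $[x]\in\RP^{n-1}$.

\section{Matrix Sets with Few Non-negative Eigenvalues}

\begin{definition}
A finite set of symmetric matrices $A_1,\dots,A_m\in\R^{n\times n}$ is
\emph{admissible} if
$$\max_{i=1,\dots,m}\{x^\T A_ix\}\geq0,\quad\forall x\in\R^n,$$
and \emph{strictly admissible} if the inequality is strict for $x\neq0$. For
integers $n,r\geq1$, we let $\pi(n,r)$ be the minimum of
$$\max_{t\in\Lambda_m}\nu\Big(\sum_{i=1}^mt_iA_i\Big)$$
over all $m$ and all admissible sets of rank at most $r$.
\end{definition}

Clearly $1\leq\pi(n,r)\leq n$, and $\pi(n,r)$ does not increase with $r$. Our
starting point is the equality $\pi(n,2)=n$:

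\begin{lemma}[Haeser \cite{haeser}]\label{haeser}
An admissible set of rank at most $2$ has a positive semidefinite convex
combination.
\end{lemma}

Our main construction maps each vector $x$ to an $a\times a$ matrix, and uses the
QR factorization of that matrix to select a form that is positive at $x$. The
forms will be parametrized by symmetric $a\times a$ matrices, and each of them
will heavily penalize the entries below the diagonal in a suitable basis. This is
efficient because the number of such entries, $\binom a2$, is almost the number
of parameters. For $Y\in\R^{a\times a}$, let $\low(Y)=\sum_{i>j}Y_{ij}^2$, and
let $\|Y\|$ be the Frobenius norm.

\begin{lemma}\label{generic}
Let $a\geq2$, $k=\binom a2$ and $1\leq p<n$, and assume that
\begin{equation}\label{count}
pk>(p+1)(n-p-1).
\end{equation}
Then there are $c>0$ and a linear map $\Phi:\R^n\to\R^{a\times a}$, with
$\|\Phi(x)\|\leq\|x\|$ for all $x$, that have the following property. For every
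orthogonal $U\in\R^{a\times a}$, every subspace $S\subseteq\R^n$ of dimension
$p+1$ contains a unit vector $x$ with $\low(U^\T\Phi(x))\geq c$.
\end{lemma}

\begin{proof}
The pairs $(U,S)$ form a compact manifold of dimension $k+(p+1)(n-p-1)$. For a
fixed pair, asking that $U^\T\Phi(x)$ be upper triangular for all $x\in S$
imposes $(p+1)k$ independent linear conditions on $\Phi$. Hence the triples
$(U,S,\Phi)$ with this property form a smooth vector bundle, whose total space
has dimension
$$k+(p+1)(n-p-1)+na^2-(p+1)k.$$
By \eqref{count} this is less than $na^2$, the dimension of the space of all
$\Phi$. So some $\Phi$ occurs in no such triple, and we may scale it to have norm
at most $1$. The maximum of $\low(U^\T\Phi(x))$ over the unit vectors $x\in S$ is
then a positive continuous function of $(U,S)$. Let $c$ be its minimum.
\end{proof}

\begin{theorem}\label{qr}
Let $a\geq2$, $k=\binom a2$ and $1\leq p<n$ satisfy \eqref{count}. Then there is
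a strictly admissible set in $\R^{n\times n}$, of rank at most $\binom{a+1}2$,
whose convex combinations all have at most $p$ non-negative eigenvalues.
\end{theorem}

\begin{proof}
Take $\Phi$ and $c$ from Lemma \ref{generic}, and let $\phi_1(x),\dots,\phi_a(x)$
be the columns of $\Phi(x)$. Fix $R>\max\{1,2a/c\}$ and let
$D=\operatorname{diag}(R,R^2,\dots,R^a)$. For a symmetric $T\in\R^{a\times a}$,
define the symmetric matrix $A_T\in\R^{n\times n}$ by
$$x^\T A_Tx=2\|x\|^2-\sum_{j=1}^aR^{-j}\phi_j(x)^\T T\phi_j(x).$$
The map $T\mapsto A_T$ is affine. If
$T=U\operatorname{diag}(\tau_1,\dots,\tau_a)U^\T$ with $U$ orthogonal, and
$Y=U^\T\Phi(x)$, then
\begin{equation}\label{diag}
x^\T A_Tx=2\|x\|^2-\sum_{i,j=1}^a\tau_iR^{-j}Y_{ij}^2.
\end{equation}

Given $x\neq0$, write $\Phi(x)=UY$ with $U$ orthogonal and $Y$ upper triangular,
and take $T=UDU^\T$. Only terms with $i\leq j$ appear in \eqref{diag}, and they
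have $\tau_iR^{-j}=R^{i-j}\leq1$. Therefore
$x^\T A_Tx\geq2\|x\|^2-\|Y\|^2>0$. By compactness of the unit sphere, there are
$T_1,\dots,T_m$, all orthogonally similar to $D$, such that
$\{A_{T_1},\dots,A_{T_m}\}$ is strictly admissible. The $T_i$ have the same
trace, so they lie in an affine space of dimension $\binom{a+1}2-1$. Hence the
set of the $A_{T_i}$ has rank at most $\binom{a+1}2$.

Every convex combination of the $A_{T_i}$ equals $A_T$ for a convex combination
$T$ of the $T_i$. Diagonalize $T$ as above, with $0<\tau_1\leq\dots\leq\tau_a$.
The sum of the $i$ smallest eigenvalues is a concave function of a symmetric
matrix, so
$$a\tau_i\geq\tau_1+\dots+\tau_i\geq R+\dots+R^i\geq R^i.$$
Thus $\tau_iR^{-j}\geq R/a$ whenever $i>j$, and \eqref{diag} gives
$$x^\T A_Tx\leq2\|x\|^2-\frac Ra\low(U^\T\Phi(x)),\quad\forall x\in\R^n.$$
By Lemma \ref{generic}, every subspace of dimension $p+1$ contains a unit vector
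with $x^\T A_Tx\leq2-Rc/a<0$. Hence $\nu(A_T)\leq p$.
\end{proof}

\begin{corollary}\label{upper}
Let $n,r,p\geq1$ be integers.
\begin{itemize}
\item[(i)] We have $\pi(n,r)\leq(n-r)_++4\sqrt{\min\{n,r\}}$.
\item[(ii)] If $r\geq(1+1/p)n+4\sqrt n$, then $\pi(n,r)\leq p$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) By monotonicity we may assume $r\leq n$. The claim is trivial for $r\leq2$.
Otherwise let $a\geq2$ be the largest integer with $\binom{a+1}2\leq r$, and let
$k=\binom a2$. Then $a\leq\sqrt{2r}$ and $k\leq r\leq k+2a$. Condition
\eqref{count} is equivalent to $(p+1)(k-n+p+1)>k$. It holds for
$p=n-k+\lfloor\sqrt k\rfloor$, since both factors then exceed $\sqrt k$. By
Theorem \ref{qr}, or trivially if this $p$ is at least $n$, we get
$\pi(n,r)\leq p\leq n-r+(2\sqrt2+1)\sqrt r$.

(ii) We may assume $p<n$. Let $\kappa=(1+1/p)(n-p-1)$, so that
$0\leq\kappa\leq(1+1/p)n-4$. Let $a\geq2$ be the smallest integer with
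$\binom a2>\kappa$. Then \eqref{count} holds. Also $\binom{a-1}2\leq\kappa\leq2n$,
so $a\leq2\sqrt n+2$ and
$$\binom{a+1}2=\binom{a-1}2+2a-1\leq\kappa+4\sqrt n+3\leq r.$$
The result follows from Theorem \ref{qr}.
\end{proof}

\begin{example}
For $n=1000$, the symmetric matrices form a space of dimension $500500$. Theorem
\ref{qr} with $a=44$, $48$ and $56$ gives
$$\pi(1000,990)\leq67,\qquad\pi(1000,1176)\leq10,\qquad\pi(1000,1596)\leq2.$$
\end{example}

For $p=1$, a different construction removes the term $4\sqrt n$. It needs linear
measurements that distinguish each matrix $uu^\T$ from all positive semidefinite
matrices of higher rank. Such measurements were constructed for quantum
tomography in \cite{chen,kech}, and restricting them to real matrices would give
rank $3n-3$ below. We use instead the equality case of an inequality of M. and T.
Hoffmann-Ostenhof \cite{ho}.

\begin{theorem}\label{twon}
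For every $n\geq2$ there is a strictly admissible set in $\R^{n\times n}$, of
rank at most $2n$, whose convex combinations all have at most one non-negative
eigenvalue. In particular, $\pi(n,2n)=1$.
\end{theorem}

\begin{proof}
Identify $\R^n$ with the real polynomials of degree less than $n$, in such a way
that $\|q\|^2=\int_0^1q^2$. Since $q^2$ has $2n-1$ coefficients, there is a
linear map $Q$ from the symmetric matrices to $\R^{2n}$ with
$$Q(qq^\T)=\Big(q^2,\int_0^1(q')^2\Big).$$
Let $W$ be the range of the adjoint of $Q$. It has dimension at most $2n$, and it
contains the identity $I$. Let $\Sigma$ be the convex hull of the orthogonal
projections of rank $2$. This set is compact. Its elements have trace $2$ and
eigenvalues in $[0,1]$, hence rank at least $2$.

We claim that $Q(uu^\T)\notin Q(\Sigma)$ for every $u\in\R^n$. Otherwise there
are linearly independent polynomials $q_1,\dots,q_s$, with $s\geq2$, such that
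$$\sum_iq_i^2=u^2\quad\text{and}\quad\int_0^1\sum_i(q_i')^2=\int_0^1(u')^2.$$
The first equation gives $u\neq0$ and $\sum_iq_iq_i'=uu'$. By Lagrange's identity,
$$u^2\Big(\sum_i(q_i')^2-(u')^2\Big)=\sum_{i<j}(q_iq_j'-q_jq_i')^2.$$
The right-hand side is not the zero polynomial, because $q_1/q_2$ is not
constant. So $\sum_i(q_i')^2-(u')^2$ is a non-negative, non-zero polynomial. This
contradicts the second equation.

Fix $u\neq0$. By the claim, the closed ray generated by $Q(uu^\T)$ is disjoint
from the compact convex set $Q(\Sigma)$. Separating them, we find $A_u\in W$ with
$u^\T A_uu\geq0$ and $\tr(A_u\sigma)<0$ for all $\sigma\in\Sigma$. After adding a
small positive multiple of $I$, we may assume $u^\T A_uu>0$. By compactness,
finitely many of the $A_u$ form a strictly admissible set. Each of their convex
combinations has negative trace on every plane, so it is positive semidefinite on
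no plane.
\end{proof}

\section{Lower Bounds on the Rank}

We now show that sets like those of Section 2 cannot have much smaller rank. If
all convex combinations have few non-negative eigenvalues, then their leading
eigenspaces must carry the topology of $\RP^{n-1}$, and this needs room.

Cohomology is taken with coefficients modulo $2$. We write $\Sq=\sum_i\Sq^i$ for
the total Steenrod square and $\cSq=\sum_i\cSq^i$ for its inverse. We use the
standard properties of these operations and of Stiefel-Whitney classes
\cite{ms,se}. We also use that compact semialgebraic sets can be triangulated
compatibly with finitely many closed semialgebraic subsets. In particular they
are neighborhood retracts and they satisfy excision.

Fix an admissible set $A_1,\dots,A_m$ of rank at most $r$, and view its convex
hull $\Omega$ as a subset of $\R^r$. Suppose that
\begin{equation}\label{few}
\nu(A)\leq p<n,\quad\forall A\in\Omega.
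\end{equation}
By compactness, there is $\eta>0$ with $\lambda_{p+1}\leq-(p+1)\eta$ on $\Omega$.
For a unit vector $x$, let $\varphi[x]$ be the convex combination of the $A_i$
with weights proportional to $(x^\T A_ix+\eta)_+$. This defines a continuous map
$\varphi:\RP^{n-1}\to\Omega$ with
\begin{equation}\label{select}
x^\T\varphi[x]\,x>-\eta\quad\text{whenever }\|x\|=1.
\end{equation}
For $j=1,\dots,p$, let
$X_j=\{A\in\Omega\mid\lambda_j(A)-\lambda_{j+1}(A)\geq\eta\}$. For $A\in X_j$,
let $V_j(A)$ be the span of the eigenvectors of the $j$ largest eigenvalues, and
let $\Pi_j(A)$ be the orthogonal projection onto it. Then $V_j$ is a vector
bundle of rank $j$ over $X_j$. Define the compact semialgebraic sets
$$E_j=\{(A,[x])\mid A\in X_j,\ 0\neq x\in V_j(A)\},\qquad
F_j=E_j\cup\dots\cup E_p,$$
and let $F_{p+1}=\emptyset$. Let $\omega\in H^1(F_1)$ be the pullback of the
generator of $H^1(\RP^{n-1})$.

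\begin{lemma}\label{carry}
Under \eqref{few}, we have $\omega^{n-1}\neq0$ in $H^{n-1}(F_1)$.
\end{lemma}

\begin{proof}
The matrix
$$G(A)=\sum_{j=1}^p\big(\lambda_j(A)-\lambda_{j+1}(A)-\eta\big)_+\Pi_j(A),$$
where terms with zero coefficient are omitted, depends continuously on
$A\in\Omega$. Comparing eigenvalues in an eigenbasis of $A$, we see that
$$G(A)\succeq A-(\lambda_{p+1}(A)+p\eta)I\succeq A+\eta I.$$
For a unit vector $x$, let $y=G(\varphi[x])x$. Then $x^\T y>0$ by \eqref{select}.
Moreover $y\in V_j(\varphi[x])$, where $j$ is the largest index with a positive
coefficient. So $[x]\mapsto(\varphi[x],[y])$ maps $\RP^{n-1}$ continuously into
$F_1$. Its second component is homotopic to the identity along the segment from
$y$ to $x$. Hence it pulls $\omega^{n-1}$ back to a non-zero class.
\end{proof}

Since $\dim F_1\leq r+p-1$, Lemma \ref{carry} gives $p\geq n-r$. This is the
known bound $\pi(n,r)\geq n-r$, obtained in essentially the same way as in
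\cite{agr,al}. Together with Corollary \ref{upper}, it yields
\begin{equation}\label{asym}
(n-r)_+\leq\pi(n,r)\leq(n-r)_++4\sqrt{\min\{n,r\}}.
\end{equation}

To go beyond the dimension count, we first take $p=1$. We use two published
results. Here $\alpha(k)$ is the number of ones in the binary expansion of $k$.
\begin{itemize}
\item (Thom \cite{thom}; see \cite[Chapter III]{se}.) If a compact polyhedron $Y$
embeds in the sphere $S^k$, then $\cSq^i:H^{k-2i}(Y)\to H^{k-i}(Y)$ is zero for
every $i>0$.
\item (Davis \cite{davis}.) For $k\geq1$, the space $\RP^{2(k+\alpha(k)-1)}$ has
no immersion in $\R^{4k-2\alpha(k)}$.
\end{itemize}
We also need two identities. Let $P$ be a closed manifold with total
Stiefel-Whitney class $w(P)$. Wu's formula gives
$\langle\Sq(z)w(P)^{-1},[P]\rangle=\langle z,[P]\rangle$ for every $z\in H^*(P)$.
Taking $z=\cSq(y)v$, we get
\begin{equation}\label{wu}
\langle\cSq(y)\,v,[P]\rangle=\langle y\,\Sq(v)\,w(P)^{-1},[P]\rangle.
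\end{equation}
Apply this with $P=\RP^k$ and $v=1$. By naturality, every class $u$ of degree one
satisfies
\begin{equation}\label{binom}
\cSq^e(u^{k-e})=\binom{k+e}{e}u^k,\qquad0\leq e\leq k.
\end{equation}

The passage from bilinear maps to immersions in part (ii) below goes back to Hopf
\cite{hopf}. Similar obstructions are used for tomography in \cite{hmw}.

\begin{theorem}\label{sharp}
Let $n\geq2$ and suppose that $\pi(n,r)=1$.
\begin{itemize}
\item[(i)] If $n=2^b+1$ with $b\geq1$, then $r\geq2n$.
\item[(ii)] In every case, $r>2n-6\log_2n-4$.
\end{itemize}
\end{theorem}

\begin{proof}
Take an admissible set of rank at most $r$ that satisfies \eqref{few} with $p=1$.
Since $0\notin\Omega$, some linear functional is positive at every $A_i$.
Multiplying the $A_i$ by positive numbers preserves our assumptions, so we may
assume that this functional equals $1$ on $\Omega$. Then $\dim\Omega\leq r-1$.
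Choose $\eta$ and $\varphi$ as above.

On $X=\{A\in\Omega\mid\lambda_1(A)\geq-\eta\}$ the largest eigenvalue is simple,
because $\lambda_2\leq-2\eta$. Its eigenspaces form a line bundle $V$ over $X$.
Any continuous $\varphi:\RP^{n-1}\to\Omega$ that satisfies \eqref{select} takes
values in $X$, and $x$ is never orthogonal to $V(\varphi[x])$. So $\varphi^*V$ is
isomorphic to the tautological line bundle, which is not trivial. As $\Omega$ is
contractible, $X\neq\Omega$. Since $X$ is closed, there is $A_0$ in the relative
interior of $\Omega$ with $\lambda_1(A_0)<-\eta$.

(i) For a unit vector $x$, the affine function $A\mapsto x^\T Ax$ is below
$-\eta$ at $A_0$ and above $-\eta$ at $\varphi[x]$. It is therefore above $-\eta$
at the point where the ray from $A_0$ through $\varphi[x]$ leaves $\Omega$.
Replacing $\varphi[x]$ by this point, we may assume that $\varphi$ takes values
in $Y=X\cap\partial\Omega$, where $\partial\Omega$ is the relative boundary. The
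class $u=w_1(V|_Y)$ pulls back to the generator of $H^1(\RP^{n-1})$, so
$u^{n-1}\neq0$. By \eqref{binom} and Lucas' theorem,
$$\cSq^{n-2}(u)=\binom{2^{b+1}-1}{2^b-1}u^{n-1}=u^{n-1}\neq0.$$
By Thom's theorem with $i=n-2$, the set $Y$ does not embed in $S^{2n-3}$. But
$\partial\Omega$ is a sphere of dimension at most $r-2$. Hence $r-2\geq2n-2$.

(ii) Suppose that $x,y\neq0$ and $x^\T A_iy=0$ for all $i$. Since $A_0$ is
negative definite, $x$ and $y$ span a plane. In the basis $x,y$ of this plane all
the forms are diagonal, so their restrictions form a set of rank at most $2$. By
Lemma \ref{haeser}, some convex combination is positive semidefinite on the
plane, a contradiction.

Now let $B_1,\dots,B_r$ span the same space as the $A_i$. We have just shown that
$x\mapsto(x^\T B_jx)_{j=1}^r$ has an injective derivative at every $x\neq0$. Its
restriction to the unit sphere is even, so it induces an immersion of $\RP^{n-1}$
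in $\R^r$. Let $k=\lfloor n/2-\log_2n\rfloor$. If $k<1$, the claimed bound is
negative. Otherwise $\alpha(k)\leq\log_2n$ and $2(k+\alpha(k)-1)\leq n-1$, so
Davis' theorem gives $r>4k-2\alpha(k)\geq2n-6\log_2n-4$.
\end{proof}

For $p\geq2$ there is no distinguished eigenline, and the dimension of the
leading eigenspace varies over $\Omega$. We replace the single operation in
Thom's theorem by a composition of several operations, $j$ of which are spent on
the set $E_j$.

\begin{theorem}\label{digits}
Let $p,r\geq1$ and $\ell=p(p+1)/2$. Write
$$N=r+p+1=2^{\beta_1}+\dots+2^{\beta_s},\qquad\beta_1>\dots>\beta_s\geq0.$$
If $s\geq\ell$ and $n>2^{\beta_1}+\dots+2^{\beta_\ell}$, then $\pi(n,r)>p$.
\end{theorem}

To prove it, let $N_0=0$ and $N_i=2^{\beta_1}+\dots+2^{\beta_i}$. Let
$c_i=2^{\beta_i}-(N-N_i)$, which is positive. For a pair of spaces $(Y,Y')$ with
a given class $\omega\in H^1(Y)$, define
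$$\theta_i:H^{N_{i-1}}(Y,Y')\to H^{N_i}(Y,Y'),\qquad
\theta_i(y)=\cSq^{N-N_i}(\omega^{c_i}y),\qquad i=1,\dots,\ell.$$
The number $\binom N{N_i}$ is odd by Lucas' theorem, so \eqref{binom} gives
$\theta_i(\omega^{N_{i-1}})=\omega^{N_i}$ in $H^*(Y)$. Therefore
\begin{equation}\label{chain}
\theta_\ell\cdots\theta_1(1)=\omega^{N_\ell}.
\end{equation}
We say that $(Y,Y')$ has \emph{length at most $j$} if the compositions
$\theta_{i+j}\cdots\theta_{i+1}$, for $0\leq i\leq\ell-j$, all vanish on its
cohomology. We omit $Y'$ when it is empty.

\begin{lemma}\label{manifold}
Let $P$ be a closed smooth manifold of dimension $d<N$. Suppose that
$w(P)=w(\xi)$ for a vector bundle $\xi$ of rank $j-1$ over $P$. Then $P$ has
length at most $j$, for any choice of $\omega\in H^1(P)$.
\end{lemma}

\begin{proof}
Let $S(v)=\Sq(v)w(\xi)^{-1}$, and let $S^e$ be the component of $S$ that raises
degree by $e$. By \eqref{wu}, the adjoint of $\theta_i$ under Poincar\'e duality
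is
$$\theta_i^*(v)=\omega^{c_i}S^{N-N_i}(v),\qquad\text{where }\deg v=d-N_i<N-N_i.$$
It suffices to show that $j$ consecutive adjoints compose to zero. By the
splitting principle, we may compute in the cohomology ring of a space over $P$
into which $H^*(P)$ injects, and in which $w(\xi)=\prod_{k=1}^{j-1}(1+y_k)$ with
$\deg y_k=1$.

For $I\subseteq\{1,\dots,j-1\}$, let $y_I=\prod_{k\in I}y_k$. Let $J_q$ be the
ideal generated by the $y_I$ with $|I|=q$. Thus $J_0$ is the whole ring and
$J_j=0$. Since $\Sq(y_k)=y_k(1+y_k)$, we have
$$S(y_Iu)=y_I\Sq(u)\prod_{k\notin I}(1+y_k)^{-1}\equiv y_I\Sq(u)\pmod{J_{|I|+1}}.$$
A homogeneous $v\in J_q$ is a sum of terms $y_Iu$ with $|I|=q$ and
$\deg u\leq\deg v$. If $e>\deg v$, then $\Sq^e(u)=0$ in each term, and so
$S^e(v)\in J_{q+1}$. Hence each $\theta_i^*$ sends the elements of $J_q$ of degree
$d-N_i$ into $J_{q+1}$, and $j$ steps give zero.
\end{proof}

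\begin{lemma}\label{bundle}
Let $X'\subseteq X\subseteq\R^r$ be compact semialgebraic sets, and let $V$ be a
vector bundle of rank $j$ over $X$, with $1\leq j\leq p$. Let $E$ and $E'$ be the
projective bundles of $V$ and $V|_{X'}$, and let $\omega$ be the class of the
tautological line bundle. Then $(E,E')$ has length at most $j$.
\end{lemma}

\begin{proof}
We inject $H^*(E,E')$ into the cohomology of a manifold as in Lemma
\ref{manifold}, by maps that commute with $\Sq$ and with multiplication by
$\omega$. We may assume $X\neq\emptyset$. In $\R^{r+1}$, let
$$\hat X_0=(X\times\{0\})\cup(X'\times[0,1]),\qquad
\hat X=\hat X_0\cup(X\times\{1\}),$$
and let $\hat E_0\subseteq\hat E$ be the pullbacks of $E$ to these sets. By
excision, $H^*(\hat E,\hat E_0)\cong H^*(E,E')$. The projection $\hat E\to E$
restricts to a homotopy equivalence on $\hat E_0$, so
$H^*(\hat E)\to H^*(\hat E_0)$ is onto. Hence $H^*(\hat E,\hat E_0)$ injects into
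$H^*(\hat E)$.

Let $\mathcal U\subseteq\R^{r+1}$ be an open set that retracts onto $\hat X$.
Choose a smooth function $\psi$, compactly supported in $\mathcal U$ and equal to
$1$ on $\hat X$, and a regular value $\gamma\in(0,1)$ of $\psi$. Then
$$Z=\{(y,z)\in\R^{r+1}\times\R\mid z^2=\psi(y)-\gamma\}$$
is a closed manifold of dimension $r+1$ with trivial normal bundle, so $w(Z)=1$.
It retracts onto the copy $\hat X\times\{\sqrt{1-\gamma}\}$ of $\hat X$. Pull $V$
back to $Z$, give it a smooth structure, and let $P$ be its projective bundle.
Then $P$ retracts onto $\hat E$, so $H^*(\hat E)$ injects into $H^*(P)$. Finally,
$\dim P=r+j<N$, and $w(P)$ is the Stiefel-Whitney class of the tangent bundle
along the fibers, which has rank $j-1$. So Lemma \ref{manifold} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{digits}]
Note that $n>N_\ell\geq\ell\geq p$. Suppose that an admissible set of rank at
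most $r$ satisfies \eqref{few}. If $j<i$ and $A\in X_j\cap X_i$, then
$V_j(A)\subseteq V_i(A)$. Therefore $E_j\cap F_{j+1}$ is the projective bundle of
$V_j$ over $X_j\cap(X_{j+1}\cup\dots\cup X_p)$. By excision and Lemma
\ref{bundle}, the pair $(F_j,F_{j+1})$ has length at most $j$.

If $F_{j+1}$ has length at most $q$, then $F_j$ has length at most $q+j$. Indeed,
after $q$ consecutive operations a class on $F_j$ restricts to zero on $F_{j+1}$.
It then comes from $H^*(F_j,F_{j+1})$, and the next $j$ operations annihilate it.
Starting from $F_{p+1}=\emptyset$, we conclude that $F_1$ has length at most
$p+\dots+1=\ell$. By \eqref{chain}, $\omega^{N_\ell}=0$ on $F_1$. Since
$N_\ell\leq n-1$, this contradicts Lemma \ref{carry}.
\end{proof}

\begin{corollary}\label{lower}
Fix $p\geq1$ and let $\ell=p(p+1)/2$.
\begin{itemize}
\item[(i)] If $0<\varepsilon<1/(2^\ell-1)$, then
$\pi(n,\lfloor(1+\varepsilon)n\rfloor)>p$ for infinitely many $n$.
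\item[(ii)] We have $\pi(n,n)>p$ for all $n$ outside a set of density zero.
\end{itemize}
\end{corollary}

\begin{proof}
(i) For large $b$, take $n=2^b(2^\ell-1)+1$ and $r=2^{b+\ell}-p-2$. Then
$N=2^{b+\ell}-1$ and $N_\ell=n-1$, so Theorem \ref{digits} applies. The ratio
$r/n$ tends to $1+1/(2^\ell-1)$ as $b\to\infty$.

(ii) Outside a set of density zero, $N=n+p+1$ has at least $\ell+p+2$ binary
ones. In that case $N_\ell\leq N-(p+2)<n$, and Theorem \ref{digits} applies.
\end{proof}

\section{Application to Second-order Optimality Conditions}

Consider the problem
\begin{equation}\label{nlp}
\begin{array}{ll}\text{Minimize}&f(x),\\
\text{subject to}&h(x)=0,\quad g(x)\leq0,\end{array}
\end{equation}
with finitely many variables and constraints and twice continuously
differentiable data. Let $L(x,\lambda,\mu)=f(x)+\lambda^\T h(x)+\mu^\T g(x)$, and
let $\Lambda(x^*)$ be the set of Lagrange multipliers at a local minimizer $x^*$.
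The critical cone $C(x^*)$ consists of the directions $d$ with
$\nabla f(x^*)^\T d=0$, with $\nabla h_i(x^*)^\T d=0$ for all $i$, and with
$\nabla g_i(x^*)^\T d\leq0$ for all active $i$.

Under the Mangasarian-Fromovitz constraint qualification, $\Lambda(x^*)$ is a
non-empty polytope, and its vertices $(\lambda^i,\mu^i)$, $i=1,\dots,v$, satisfy
\begin{equation}\label{nogap}
\max_{i=1,\dots,v}\{d^\T\nabla^2L(x^*,\lambda^i,\mu^i)d\}\geq0,\quad
\forall d\in C(x^*).
\end{equation}
See \cite{bs}. For $r=2$, part (i) of the next result is the optimality condition
of \cite{haeser}, and we follow the proof given there.

\begin{theorem}\label{opt}
Let $n,r\geq1$.
\begin{itemize}
\item[(i)] Let $x^*$ be a local minimizer of \eqref{nlp} that satisfies the
Mangasarian-Fromovitz constraint qualification, and suppose that
$\{\nabla^2L(x^*,\lambda^i,\mu^i)\}_{i=1}^v$ has rank at most $r$. Then every
first-order cone $K\subseteq C(x^*)$ of dimension $n$ contains a first-order cone
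of dimension $\pi(n,r)$ on which $\nabla^2L(x^*,\lambda,\mu)$ is positive
semidefinite for a single $(\lambda,\mu)\in\Lambda(x^*)$.
\item[(ii)] There is a problem with a linear objective and quadratic constraints
that satisfies these assumptions at a global minimizer, whose critical cone is a
subspace of dimension $n$, and for which no larger dimension is possible in (i).
\end{itemize}
\end{theorem}

\begin{proof}
(i) The span of $K$ is $K\cup(-K)$. By \eqref{nogap}, the restrictions of the
Hessians to this span form an admissible set of rank at most $r$. So some convex
combination of them is positive semidefinite on a subspace $S$ of the span, with
$\dim S=\pi(n,r)$. The Hessian is affine in the multiplier, so this combination
corresponds to an element of $\Lambda(x^*)$. The cone $K\cap S$ is either $S$ or
a closed half-space of $S$.

(ii) Take an admissible set $A_1,\dots,A_m$ that attains $\pi(n,r)$, and consider
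\begin{equation}\label{quad}
\begin{array}{ll}\text{Minimize}&z,\\
\text{subject to}&\frac12x^\T A_ix-z\leq0,\quad i=1,\dots,m.\end{array}
\end{equation}
The origin is a global minimizer. All constraint gradients there equal $(0,-1)$.
So the constraint qualification holds, the multiplier set is $\Lambda_m$, and the
critical cone is $\R^n\times\{0\}$. The Hessian of the Lagrangian at
$t\in\Lambda_m$ is $\sum_it_iA_i$ bordered by zeros, and the claim follows.
\end{proof}

The sets in Theorems \ref{qr} and \ref{twon} are strictly admissible. For them,
the feasible points of \eqref{quad} satisfy $z\geq c\|x\|^2$ for some $c>0$, so
the failure occurs at a unique minimizer with quadratic growth. With Theorem
\ref{twon}, the set of Hessians has rank at most $2n$, and no multiplier works on
any first-order critical cone of dimension two. When $n=2^b+1\geq3$, Theorem
\ref{sharp} shows that this cannot happen with a smaller rank for any problem
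\eqref{nlp} that satisfies the constraint qualification and has a first-order
critical cone of dimension $n$.

\section{Conclusions}

An extension of Yuan's Lemma that depends only on the dimension $n$ and the rank
$r$ can guarantee $(n-r)_+$ non-negative eigenvalues, and by \eqref{asym} at most
$4\sqrt{\min\{n,r\}}$ more. For fixed $\varepsilon>0$, only a bounded number
remain at rank $(1+\varepsilon)n$. At rank $2n$ only one remains, and this
threshold is exact in infinitely many dimensions. The same limits apply to
second-order conditions with a single multiplier.

We have not found the exact threshold for $p\geq2$. Let $r_p(n)$ be the least $r$
with $\pi(n,r)\leq p$. Corollaries \ref{upper} and \ref{lower} give
$$1+\frac1{2^{p(p+1)/2}-1}\leq\limsup_{n\to\infty}\frac{r_p(n)}n\leq1+\frac1p,$$
and the two sides agree only for $p=1$. Likewise, $\pi(n,n)$ is unbounded and at
most $4\sqrt n$, but we do not know its order of growth. Finally, our finite sets
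are obtained by compactness, and we give no bound on the number of matrices in
them.

\begin{thebibliography}{99}

\bibitem{agr} A. A. Agrachev. Homology of intersections of real quadrics.
{\it Soviet Math. Dokl.}, 37:493--496, 1988.

\bibitem{al} A. Agrachev and A. Lerario. Systems of quadratic inequalities.
{\it Proc. London Math. Soc.}, 105:622--660, 2012. Numbering as in
arXiv:1012.5731.

\bibitem{ani} M. Anitescu. Degenerate nonlinear programming with a quadratic
growth condition. {\it SIAM J. Optim.}, 10:1116--1135, 2000.

\bibitem{aru} A. V. Arutyunov. Second-order conditions in extremal problems. The
abnormal points. {\it Trans. Amer. Math. Soc.}, 350:4341--4365, 1998.

\bibitem{bt} A. Baccari and A. Trad. On the classical necessary second-order
optimality conditions in the presence of equality and inequality constraints.
{\it SIAM J. Optim.}, 15:394--408, 2005.

\bibitem{bs} J. F. Bonnans and A. Shapiro. {\it Perturbation Analysis of
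Optimization Problems}. Springer, 2000.

\bibitem{chen} J. Chen, H. Dawkins, Z. Ji, N. Johnston, D. Kribs, F. Shultz and
B. Zeng. Uniqueness of quantum states compatible with given measurement results.
{\it Phys. Rev. A}, 88:012109, 2013.

\bibitem{cy} X. Chen and Y. Yuan. A note on quadratic forms.
{\it Math. Program.}, 86:187--197, 1999.

\bibitem{davis} D. M. Davis. A strong non-immersion theorem for real projective
spaces. {\it Ann. of Math.}, 120:517--528, 1984.

\bibitem{haeser} G. Haeser. An extension of Yuan's Lemma and its applications in
optimization. {\it J. Optim. Theory Appl.}, 174:641--649, 2017.

\bibitem{hmw} T. Heinosaari, L. Mazzarella and M. M. Wolf. Quantum tomography
under prior information. {\it Comm. Math. Phys.}, 318:355--374, 2013.

\bibitem{ho} M. Hoffmann-Ostenhof and T. Hoffmann-Ostenhof. ``Schr\"odinger
inequalities'' and asymptotic behavior of the electron density of atoms and
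molecules. {\it Phys. Rev. A}, 16:1782--1785, 1977.

\bibitem{hopf} H. Hopf. Systeme symmetrischer Bilinearformen und euklidische
Modelle der projektiven R\"aume. {\it Vierteljschr. Naturforsch. Ges. Z\"urich},
85:165--177, 1940.

\bibitem{kech} M. Kech. Explicit frames for deterministic phase retrieval via
PhaseLift. arXiv:1508.00522.

\bibitem{ms} J. Milnor and J. Stasheff. {\it Characteristic Classes}. Princeton
University Press, 1974.

\bibitem{sx} M. Song and Y. Xia. Polyak's convexity theorem, Yuan's lemma and
S-lemma: extensions and applications. arXiv:2108.08517.

\bibitem{se} N. E. Steenrod and D. B. A. Epstein. {\it Cohomology Operations}.
Princeton University Press, 1962.

\bibitem{thom} R. Thom. Espaces fibr\'es en sph\`eres et carr\'es de Steenrod.
{\it Ann. Sci. \'Ecole Norm. Sup.}, 69:109--182, 1952.

\bibitem{yuan} Y. Yuan. On a subproblem of trust region algorithms for
constrained optimization. {\it Math. Program.}, 47:53--63, 1990.

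\end{thebibliography}

\end{document}
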